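# ALMOST-EVERYWHERE CONVERGENCE OF THE CONTINUOUS LEVENBERG-MARQUARDT METHOD FOR EVERY PROPER HOLOMORPHIC SYSTEM

Claude

*Autonomous unpublished manuscript*

## Summary

The continuous Levenberg-Marquardt method $dx/dt=-(J^*J+\delta I)^{-1}J^*g$ is analyzed for a holomorphic system $g(x)=0$ of $m$ equations in $n\ge m$ complex unknowns. If $m=n$ and $g$ is proper, the method converges to a solution from every initial point outside a closed set of Hausdorff dimension at most $2n-1$. No genericity or nondegeneracy is assumed, and the bound is sharp. For arbitrary holomorphic $g$, outside a set of at most that dimension, the method can fail only by diverging or by converging to a complex analytic set of equilibria of dimension greater than $n-m$. The convergence theorem is false for real systems, even for polynomial homeomorphisms. The proof uses the recent non-oscillation theorem for analytic gradient trajectories.

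*Key words and phrases:* Continuous Levenberg-Marquardt method, continuous Newton-Raphson method, holomorphic equations, degenerate saddle points, Hardy fields, Hausdorff dimension.

## 1. Introduction

Tanabe [15] showed that a trajectory of the continuous Levenberg-Marquardt method converges to a solution, approaches other equilibria, or diverges. He suggested that the method has better prospects than the continuous Newton-Raphson method, because its spurious equilibria form only a part of the singular set of the Jacobian. His evidence was an example whose only spurious equilibrium is unstable. This leaves open the basic question of which systems the method solves from almost every initial point.

Complex systems are the natural candidates. A proper holomorphic mapping $g:\mathbb C^n\to\mathbb C^n$ is open, so every local minimizer of $\|g\|^2$ is a solution. The Newton-Raphson flow converges almost everywhere because of its first integral [7], [14]. Shub and Smale [13] gave an iteration that converges for almost every pair consisting of a polynomial system and an initial point.

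With two or more equations, however, damping destroys the first integral. Nor is the absence of local minimizers enough, since a degenerate saddle such as that of $x_1^3+x_2^2$ attracts an open set. Stable manifold theory handles equilibria whose Hessian has a negative eigenvalue [10]. Achour, Hryniewicz and Westdickenberg [1] handle a class of saddles whose instability appears in the first nonconstant Taylor term. Simple proper systems have equilibria that pass neither test.

We prove that the method nevertheless solves *every* proper holomorphic system from almost every point. The equilibria need be neither isolated nor nondegenerate. More generally, Theorem 4.1 treats all holomorphic systems with $m\le n$. It shows that a set of positive measure can converge to non-solutions only if the equilibria contain a complex analytic set of excess dimension. The main outside ingredient is the non-oscillation theorem in the recent preprints of Ding [4] and of Do, Jentzen and Kuckuck [5]. That theorem concerns one trajectory at a time, and most of our work lies in passing from it to the size of a set of trajectories.

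Section 2 collects the tools. Section 3 estimates the dependence of a gradient trajectory on its initial value. Section 4 proves the convergence theorems. Section 5 compares the two methods, derives a uniform guarantee for the discrete iteration with small steps, and gives counterexamples.

## 2. Preliminaries

We consider the system

$$g(x)=0\in\mathbb C^m, \tag{1}$$

where $g:\mathbb C^n\to\mathbb C^m$ is holomorphic and $1\le m\le n$, and the method

$$dx/dt=-(J_g^*(x)J_g(x)+\delta I_n)^{-1}J_g^*(x)g(x)=\Phi(x),\qquad \delta>0. \tag{2}$$

Here $J_g$ is the Jacobian matrix and $*$ denotes the conjugate transpose. With $N=2n$ and $f=\|g\|^2/2$, this is a case of the gradient system

$$dx/dt=-G(x)^{-1}\nabla f(x)=X(x),\qquad x\in\Omega\subset\mathbb R^N. \tag{3}$$

Throughout, $\Omega$ is open, $f$ and $G$ are real analytic, and $G$ is symmetric and positive definite.

We write $x(t)=x(t,x^0)$ for the solution and $Y(t)=\partial x(t,x^0)/\partial x^0$. The point $x^0$ is *convergent* if $x(t)$ exists for all $t\ge0$ and tends to a point $x^*\in\Omega$. By the Łojasiewicz gradient inequality [11], [2], this holds whenever the trajectory has a positive limit point in $\Omega$, and then

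$$\nabla f(x^*)=0,\qquad \|x(t)-x^*\|=O(t^{-\beta})\quad\text{for some }\beta>0. \tag{4}$$

A subset of $\mathbb R^N$ is *thin* if its Hausdorff dimension is at most $N-1$. Thin sets have measure zero, and countable unions of thin sets are thin.

*Definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic functions are definable, as are restrictions of analytic functions to compact balls. We use $C^1$ cell decomposition and definable choice freely [6]. We also need the following three results.

**THEOREM 0** ([4], Theorem 1.2; see also [5], Theorem 1.3). *If $x^0$ is convergent for (3) and $A\subset\mathbb R^N$ is definable, then either $x(t)\in A$ for all large $t$, or $x(t)\notin A$ for all large $t$.*

**(A)** ([9]; see also [8].) A definable family of sets $R_p\subset\mathbb R^d$ can be partitioned into finitely many definable families $R_p^s$ with the following property. Any two points $y,y'$ of $R_p^s$ are joined in $R_p^s$ by an arc of length at most $M\|y-y'\|$, where $M$ is independent of $p$.

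**(B)** ([16], Chapter 5.) In a definable family of subsets of $[0,1]^d$ with empty interior, each member meets at most $Cq^{d-1}$ of the $q^d$ closed grid cubes of side $1/q$. The constant $C$ depends only on the family.

We first extend Theorem 0 to the variational equation.

**LEMMA 2.1.** *If $x^0$ is convergent, the conclusion of Theorem 0 holds for the curve $\Gamma(t)=(t,e^t,x(t),Y(t))$.*

PROOF. We work in a small ball about $x^*$, with the inner product $\langle\ ,\ \rangle$ of $G$ and its covariant derivative $\nabla_t$. Each column $v$ of $Y$ satisfies $\nabla_tv=-Hv$, where $H$ is the self-adjoint Riemannian Hessian of $f$. Choose an integer $c$ with $H+cI\ge I$.

On the space of tuples $(a,b,x,v_1,\dots,v_N)$, where $a,b\in\mathbb R$ and the $v_j$ are tangent vectors at $x$, take the analytic metric and potential

$$\dot a^2+\dot b^2+\langle\dot x,\dot x\rangle+\sum_j\langle(H+cI)^{-1}\nabla_tv_j,\nabla_tv_j\rangle,
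\qquad \frac{a^3}3+\frac{b^2}2+f(x)+\frac12\sum_j\langle v_j,v_j\rangle .$$

The corresponding gradient system is

$$\dot a=-a^2,\qquad \dot b=-b,\qquad \dot x=X(x),\qquad \nabla_tv_j=-(H+cI)v_j .$$

It has the solution $(1/t,e^{-t},x(t),e^{-ct}Y(t))$, which tends to $(0,0,x^*,0)$. Theorem 0 applies to this solution, and $\Gamma$ is a semialgebraic function of it. ∎

For a convergent $x^0$, let $\mathcal H$ be the set of germs at $t=\infty$ of the functions $F(\Gamma(t))$ with $F$ definable. By Lemma 2.1, $\mathcal H$ is a field, and a definable condition on finitely many of its elements is eventually true or eventually false.

The field is closed under differentiation. Indeed, $\Gamma$ eventually lies in a cell on which $F$ is $C^1$, and $\dot\Gamma$ is a definable function of $\Gamma$. Thus $\mathcal H$ is a Hardy field, and each of its elements has a limit in $[-\infty,\infty]$.

Put $\tau=\log t$, $D=d/d\tau$, and $z(u)=Du/u$ for $u\ne0$. For $u\in\mathcal H$,

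$$Du\to0\ \text{ if $u$ is bounded},\qquad \lim z(u)=\lim\frac{\log|u|}{\log t}\ \text{ if }u\neq0. \tag{5}$$

The first assertion holds because $Du$ has a limit. The second is l'Hôpital's rule.

## 3. Dependence of gradient trajectories on the initial value

Outside a thin set, an asymptotic estimate can be differentiated with respect to the initial value, with an arbitrarily small loss in the exponent.

**THEOREM 3.1.** *Let $h$ be real analytic on an open set $U\subset\Omega$, and let $\beta\ge0$. For every convergent point $x^0$ of (3) outside a thin set, if $x^*\in U$ and $h(x(t))=O(t^{-\beta})$, then*

$$\|dh(x(t))Y(t)\|=O(t^{-\gamma})\qquad\text{for every }\gamma<\beta .$$

Two lemmas are needed. The first is a version in $\mathcal H$ of the classical factorization of a linear differential operator [12].

**LEMMA 3.2.** *Let $x^0$ be convergent with $x^*\in U$. For rational $\kappa$ put*

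$$\mathcal U=\{t^\kappa\,dh(x(t))Y(t)\xi:\ \xi\in\mathbb R^N\}\subset\mathcal H,$$

*and suppose that $k=\dim\mathcal U\ge1$. For all but finitely many $\kappa$ there are nonzero $z_1,\dots,z_k\in\mathcal H$, with $1/z_1$, $z_j/z_{j+1}$ and $z_k/t$ bounded, such that the operators*

$$P_0=1,\qquad P_j=2(1-z_j^{-1}D)P_{j-1} \tag{6}$$

*satisfy $P_k\,\mathcal U=0$. Moreover, put $w_0=1$ and $w_j=|z_1\cdots z_j|^{-1}$. Then $w_j$ and $z(w_j)$ are bounded, and*

$$P_i=\sum_{j\le i}T_{ij}\,w_jD^j,\qquad 0\le i\le k, \tag{7}$$

*for a triangular matrix $T$ over $\mathcal H$ with $T$ and $T^{-1}$ bounded.*

PROOF. We first show that $z(u)=O(t)$ for nonzero $u\in\mathcal U$. For this we may take $\kappa=0$. The derivatives of $u$ in $t$ are $u^{(j)}=d(X^jh)(x(t))Y(t)\xi$.

The ring of analytic germs at $x^*$ is Noetherian, so some $d(X^lh)$ is an analytic linear combination of its predecessors. Hence $u$ solves a monic linear equation with bounded coefficients. The norm of $(u,\dots,u^{(l-1)})$ therefore eventually lies between $e^{-Ct}$ and $e^{Ct}$ for some $C$.

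The upper bound excludes $\dot u/u\to+\infty$. If $\dot u/u\to-\infty$, then $e^{ct}u\in\mathcal H$ is bounded for every integer $c$. By (5) so are its derivatives, which contradicts the lower bound. Thus $z(u)=O(t)$.

Call nonzero $u,v\in\mathcal U$ equivalent if $u/v$ has a finite nonzero limit. There are at most $k$ classes, since pairwise inequivalent elements are linearly independent. Within a class $z(u)-z(v)\to0$, by (5). So $\lim z(u)$ takes at most $k$ values, and changing $\kappa$ translates them. After excluding finitely many $\kappa$, we have

$$1/z(u)\ \text{ and }\ z(u)/t\ \text{ are bounded for every nonzero }u\in\mathcal U. \tag{8}$$

As there are finitely many classes, we can choose $u_1$ such that $z_1=z(u_1)$ is $O(z(u))$ for every nonzero $u\in\mathcal U$. The operator $1-z_1^{-1}D$ has kernel $\mathbb Ru_1$, so it maps $\mathcal U$ onto a space $\mathcal U_1$ of dimension $k-1$. A nonzero element of $\mathcal U_1$ has the form $\rho u$, where

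$$\rho=1-z(u)/z_1=-z(u/u_1)/z_1 .$$

Subtracting a multiple of $u_1$ from $u$, we may assume that $|u/u_1|$ tends to $0$ or $\infty$. Then $z(u/u_1)$ is not integrable in $\tau$. Its modulus therefore eventually exceeds $t^{-\eta}$ for every rational $\eta>0$.

It follows that $t^{-2}\le|\rho|\le Ct$ for large $t$, so $z(\rho)$ is bounded by (5). If $z(u)$ is bounded, then so is $z_1$. In that case $|\rho|=t^{o(1)}$ and $z(\rho)\to0$. Whether or not $z(u)$ is bounded, we obtain $z(\rho u)/z(u)\to1$. Hence $\mathcal U_1$ satisfies (8), and $z_1=O(z(v))$ for its nonzero elements $v$. Repeating the construction gives $z_2,\dots,z_k$.

Finally, $t^{-j-1}\le w_j\le C$ for large $t$, so $z(w_j)$ is bounded. For $j\le i$,

$$z_{i+1}^{-1}D\circ(T_{ij}w_jD^j)=\frac{DT_{ij}+T_{ij}z(w_j)}{z_{i+1}}\,w_jD^j+T_{ij}\frac{|z_{j+1}|}{z_{i+1}}\,w_{j+1}D^{j+1}.$$

Induction gives (7) with bounded $T_{ij}$ and $T_{ii}=\pm2^i$. ∎

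The second lemma passes from differentials to finite differences. Products such as $w\Psi$, and exponentials and logarithms of vectors, are taken componentwise.

**LEMMA 3.3.** *Let $B\subset\mathbb R^N$ be an open ball, and let $\Psi:(1,\infty)\times B\to\mathbb R^{k+1}$ be definable and $C^1$. For $p=(t,w,\alpha,\varepsilon)$ with $t>1$, $w,\alpha\in\mathbb R^{k+1}$ and $\varepsilon>0$, put*

$$S_p=\{x\in B:\ |\alpha\cdot(w\,d_x\Psi(t,x)\xi)|\le\varepsilon\|w\,d_x\Psi(t,x)\xi\|\ \text{ for all }\xi\}.$$

*There are a constant $M$, depending only on $\Psi$, and a partition of $S_p$ into finitely many definable families $S_p^s$, such that*

$$|\alpha\cdot W|\le M\varepsilon\|W\|\quad\text{for }W=w(\Psi(t,\tilde x)-\Psi(t,x)),\quad x,\tilde x\in S_p^s .$$

PROOF. Let $R_p$ be the image of $S_p$ under $x\mapsto w\Psi(t,x)$. Apply (A), and let $S_p^s$ be the preimage of $R_p^s$ in $S_p$.

For fixed $p$, definable choice gives a right inverse $R_p\to S_p$ that is $C^1$ on each cell of a finite partition of $R_p$. So every vector $\zeta$ tangent to one of these cells satisfies $|\alpha\cdot\zeta|\le\varepsilon\|\zeta\|$.

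Parametrize a rectifiable arc in $R_p$ by length. The preimage of each cell has at most countably many isolated points. Hence the velocity is almost everywhere tangent to a cell. Integration along the arcs supplied by (A) gives the result. ∎

PROOF OF THEOREM 3.1. We weigh expansion against a count of itineraries, as is customary in entropy theory (compare [3]).

Fix an open ball $B$ with $\bar B\subset U$, a rational $\gamma<\beta$, and $\nu>0$. Let $A$ be the set of convergent points for which $x^*\in B$, $h(x(t))=O(t^{-\beta})$, and $t^\gamma\|dh(x(t))Y(t)\|$ is unbounded. It suffices to show that $A$ has Hausdorff measure zero in dimension $N-1+\nu$.

*Step 1. A countable partition of $A$.* For $x^0\in A$, choose a rational $\kappa\in(\gamma,\beta)$ to which Lemma 3.2 applies. Define $\Psi=(\psi_0,\dots,\psi_k)$ on $(1,\infty)\times B$ by

$$\psi_0=t^\kappa h(x),\qquad \psi_{j+1}=t(\partial_t\psi_j+d_x\psi_j\,X).$$

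Along any trajectory in $B$ we have $\psi_j=D^j\psi_0$. The constant $M$ and the families $S_p^s$ of Lemma 3.3 depend only on $\kappa$ and $k$.

Since $\kappa<\beta$, (5) gives $\Psi(t,x(t))\to0$. So there is an integer $K\ge1$ such that, for large $t$,

$$\|T\|,\ \|T^{-1}\|,\ w_j,\ 1/|z_j|\le K,\qquad \|\Psi(t,x(t))\|\le1. \tag{9}$$

Put

$$\varepsilon=\frac1{6(M+1)K\sqrt{k+1}},\qquad \sigma=\frac1{4K},$$

and let $\ell$ be the least positive integer with $3^{k+1}e^{-\nu\sigma\ell}<1$.

The last row $T_k$ of $T$ has a finite limit. Choose a rational vector $\alpha$ and a rational $\theta_0\in(0,1]$ such that, for large $t$,

$$\|\alpha-e^{-\theta}T_k(t)\|\le\varepsilon\qquad\text{for all }\theta\in[0,\theta_0]^{k+1}. \tag{10}$$

For $u=d_x\psi_0\,Y\xi\in\mathcal U$ we have $D^ju=d_x\psi_j\,Y\xi$. As $Y$ is invertible, $P_k\,\mathcal U=0$ means that, for large $t$,

$$T_k\cdot(w\,d_x\Psi(t,x(t))\xi)=0\qquad\text{for all }\xi,$$

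where $w=(w_0,\dots,w_k)$. By (10), $x(t)$ belongs to $S_{(t,e^\theta w(t),\alpha,\varepsilon)}$ for all $\theta\in[0,\theta_0]^{k+1}$.

Partition this cube according to the index $s$ of the piece containing $x(t)$. The boundaries of the parts have empty interior, and they belong to a definable family with parameters $(t,x,w)$. By (B), a fixed sufficiently fine grid has, for each large $t$, a closed cube contained in one part.

For each cube and index, this containment is eventually true or eventually false. There are only finitely many such pairs. So there are an index $s$ and a closed cube $\Theta$, with rational vertices and side $r>0$, such that for all large $t$

$$x(t)\in S^s_{(t,e^\theta w(t),\alpha,\varepsilon)}\qquad\text{for all }\theta\in\Theta. \tag{11}$$

Since $D\log w$ has a finite limit, there is a rational vector $\omega$ such that $\lambda=\log w-\omega\tau$ eventually satisfies

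$$|D\lambda|_\infty\le r/(4\ell). \tag{12}$$

Choose an integer $t_0\ge2$ from which on $x(t)\in B$, the chosen germs have $C^1$ representatives, and (6), (7) and (9)-(12) hold. Put

$$\tau_l=\log t_0+l\ell,\qquad c_l=\lfloor2\lambda(\tau_l)/r\rfloor\in\mathbb Z^{k+1},\qquad l=0,1,\dots .$$

The data $(\kappa,k,K,\alpha,s,\Theta,\omega,t_0,c_0)$ range over a countable set. We may therefore restrict attention to a subset $A'\subset A$ on which they are constant.

By (12), consecutive vectors $c_l$ differ by at most one in each coordinate. Thus the *itinerary* $(c_0,\dots,c_l)$ takes at most $3^{(k+1)l}$ values on $A'$.

*Step 2. Two points with the same itinerary.* Let $x^0,\tilde x^0\in A'$ have the same itinerary up to $l$. By (12), their weights satisfy $|\log w-\log\tilde w|_\infty\le r$ on $[\tau_0,\tau_l]$. At each such time there are $\theta,\tilde\theta\in\Theta$ with $e^\theta w=e^{\tilde\theta}\tilde w$. By (11), $x(t)$ and $\tilde x(t)$ then lie in the same set $S^s_p$.

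Using the operators that belong to $x^0$, put

$$\Delta=\psi_0(t,\tilde x(t))-\psi_0(t,x(t)),\qquad y_j=P_j\Delta,\qquad W=w(\Psi(t,\tilde x(t))-\Psi(t,x(t))).$$

Then $y=TW$. Lemma 3.3, (9) and (10) give

$$|y_k|=|(e^{-\theta}T_k)\cdot(e^\theta W)|\le(M+1)\varepsilon\|e^\theta W\|\le\tfrac12|y|_\infty, \tag{13}$$

while (6) gives

$$Dy_j=z_{j+1}(y_j-\tfrac12y_{j+1}),\qquad j<k. \tag{14}$$

Consider the function

$$\phi(\tau)=|y(\tau_0)|_\infty+2K^2e^{-\sigma(\tau_l-\tau)} .$$

It satisfies $0\le D\phi\le\sigma\phi$. By (9), $|y|_\infty\le\phi$ at both ends of $[\tau_0,\tau_l]$.

Suppose that $|y|_\infty/\phi$ has a maximum greater than one. It is attained at an interior point, where $|y_j|=|y|_\infty$ for some $j$, and $j<k$ by (13). The function $|y_j|/\phi$ also has a maximum there, so $|Dy_j/y_j|\le\sigma$. But (14) gives $|Dy_j/y_j|\ge1/(2K)=2\sigma$, a contradiction.

Hence $|y|_\infty\le\phi$ throughout. In particular, on $[\tau_0,\tau_l]$,

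$$|\Delta(\tau)|\le K^2\|\Psi(t_0,\tilde x(t_0))-\Psi(t_0,x(t_0))\|+2K^2e^{-\sigma(\tau_l-\tau)}. \tag{15}$$

*Step 3. The covering.* Fix $\bar x\in A'$. On a ball $B'$ about $\bar x$, the mapping $x^0\mapsto K^2\Psi(t_0,x(t_0,x^0))$ has a Lipschitz constant $C_0>0$. Since $\kappa>\gamma$, there is $t'\ge t_0$ such that

$$\chi(x^0)=\psi_0(t',x(t',x^0))$$

has gradient $a$ at $\bar x$ with $\|a\|\ge4C_0$. Shrink $B'$ so that $\chi$ is defined on it and $\|\nabla\chi-a\|\le C_0$ there.

Let $l$ be large and put $\varrho=e^{-\sigma\ell l}$. Let $v$ be the difference of two points of $A'\cap B'$ with the same itinerary up to $l$. Applying (15) at time $t'$ gives

$$|a\cdot v|\le2C_0\|v\|+C\varrho,\qquad\text{and hence}\qquad \|v\|\le2\|v_\perp\|+C'\varrho .$$

Here $v_\perp$ is the projection of $v$ on $a^\perp$, and the constants are independent of $l$.

Divide $a^\perp$ into cubes of side $\varrho$. Each itinerary class is then covered by $O(\varrho^{1-N})$ sets of diameter $O(\varrho)$. The sum of their diameters to the power $N-1+\nu$, over all classes, is

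$$O\big(3^{(k+1)l}e^{-\nu\sigma\ell l}\big),$$

which tends to zero by the choice of $\ell$. Countably many balls $B'$ cover $A'$, and the theorem follows. ∎

## 4. Continuous Levenberg-Marquardt method for holomorphic systems

As in [15], let $V_g$ be the solution set of (1), and let $E=\{x:J_g^*(x)g(x)=0\}$ be the set of equilibria. For $b\in\mathbb C^m$, the equilibria with residual $b$ form the complex analytic set

$$E_b=\{x\in\mathbb C^n:\ g(x)=b,\ \ b^*J_g(x)=0\}.$$

**THEOREM 4.1.** *Let $g:\mathbb C^n\to\mathbb C^m$ be holomorphic, $m\le n$, and $\delta>0$. Every solution of (2) exists for $0\le t<\infty$. For each $x^0$ outside a set of Hausdorff dimension at most $2n-1$, one of the following holds.*

(i) *$x(t,x^0)$ converges to a point of $V_g$.*

(ii) *$x(t,x^0)$ converges to a point $x^*$ with $b=g(x^*)\ne0$, and $E_b$ has complex dimension greater than $n-m$ at $x^*$.*

(iii) *$\|x(t,x^0)\|\to\infty$.*

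Case (ii) cannot occur if the fibres of $g$ have dimension $n-m$, which is equivalent to $g$ being open. For $m=n$, it requires a whole complex curve of spurious equilibria.

The proof rests on two lemmas. The first concerns the general system (3).

**LEMMA 4.2.** *Let $Z\subset\Omega$ be a real analytic submanifold. For every convergent $x^0$ outside a thin set, if $x^*\in Z$, then*

$$\liminf_{j\to\infty}\ t_j\,\nabla^2f(x(t_j))(\xi_j,\xi_j)\ge0\qquad\text{whenever }t_j\to\infty,\ \xi_j\to\xi .$$

*The inequality is strict if $\xi\notin T_{x^*}Z$.*

PROOF. Cover $Z$ by countably many open sets, in each of which it is the zero set of analytic functions with independent differentials. Apply Theorem 3.1 to these functions with every rational $\beta>0$, and to the coordinate functions with $\beta=0$. In view of (4), outside a thin set we have

$$\|Y(t)\|=O(t^\eta)\ \text{ for all }\eta>0,\qquad \|dh(x(t))Y(t)\|=O(t^{-\gamma})\ \text{ for some }\gamma>0, \tag{16}$$

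for each defining function $h$ at $x^*$.

Put $R=G(x(t))^{1/2}$ and $H=tR^{-1}\nabla^2f(x(t))R^{-1}$. By (5), $DR\to0$ and $t\nabla f(x(t))=-G\,Dx\to0$. The variational equation therefore becomes

$$D(RY)=-(H+o(1))RY .$$

By definable choice there is a singular value decomposition $RY=Q\Sigma O^\top$ with entries in $\mathcal H$, where $\Sigma=\operatorname{diag}(\sigma_i)$. By (5), $DQ$ and $DO$ tend to zero. Differentiating the decomposition gives

$$Q^\top HQ=-(D\Sigma)\Sigma^{-1}-\Sigma\,(DO)^\top O\,\Sigma^{-1}+o(1).$$

The $(i,j)$ entry of the middle term tends to zero if $\sigma_i\le\sigma_j$. Since the left side is symmetric, it follows that

$$Q^\top HQ=\operatorname{diag}(\mu_i)+o(1),\qquad \mu_i=-z(\sigma_i). \tag{17}$$

By (5) and (16), $\lim\mu_i\in[0,\infty]$.

The columns $e_i(t)$ of $R^{-1}Q$ converge to a basis $e_i^*$ of $\mathbb R^N$, and $\sigma_ie_i$ is the image under $Y$ of a unit vector. If $\lim\mu_i=0$, then $\sigma_i=t^{o(1)}$. In that case (16) gives $dh(x^*)e_i^*=0$ for every defining function $h$, so $e_i^*\in T_{x^*}Z$.

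Write $\xi_j=\sum_ia_{ij}e_i(t_j)$. The coefficients $a_{ij}$ converge to those of $\xi$ in the basis $e_i^*$. By (17),

$$t_j\nabla^2f(x(t_j))(\xi_j,\xi_j)=\sum_i\mu_i(t_j)a_{ij}^2+o(1).$$

This proves the inequality. If $\xi\notin T_{x^*}Z$, then $\xi$ has a nonzero coefficient at some index $i$ with $\lim\mu_i>0$, so the inequality is strict. ∎

**LEMMA 4.3.** *Let $Z\subset E$ be a real analytic submanifold on which $g$ has constant real rank. If $T_{x^*}Z$ contains a complex subspace $\Pi$, then $E_{g(x^*)}$ has complex dimension at least $\dim_{\mathbb C}\Pi$ at $x^*$.*

PROOF. The gradient of $L=\|g\|^2/2$ vanishes on $Z$, so $\nabla^2L(x^*)$ annihilates $T_{x^*}Z$. Since $g$ is holomorphic, for $\xi\in\Pi$ we have

$$2\|J_g(x^*)\xi\|^2=\nabla^2L(x^*)(\xi,\xi)+\nabla^2L(x^*)(\mathrm i\xi,\mathrm i\xi)=0 .$$

Thus $\Pi$ lies in the kernel of $d(g|_Z)$. By the constant rank theorem, the fibre of $g|_Z$ through $x^*$ is a manifold of real dimension at least $2\dim_{\mathbb C}\Pi$. This fibre is contained in $E_{g(x^*)}$. ∎

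PROOF OF THEOREM 4.1. The singular value decomposition of $J_g$ gives

$$\|\Phi(x)\|\le\|g(x)\|/(2\sqrt\delta). \tag{18}$$

As $\|g\|$ does not increase along trajectories, solutions exist for all $t\ge0$. Unless (iii) holds, the trajectory has a limit point and so converges to some $x^*\in E$.

Suppose that $g(x^*)\ne0$. The trajectory then lies in $\Omega=\{g\ne0\}$, where (2) has the form (3) with

$$f=\log\|g\|,\qquad G=(J_g^*J_g+\delta I_n)/\|g\|^2 .$$

Partition the real analytic set $E\cap\Omega$ into countably many analytic submanifolds $Z$ on which $g$ has constant rank. To do so, stratify it, and repeat on the locus in each stratum where the rank drops. Discard the thin sets that Lemma 4.2 assigns to these manifolds, and let $Z$ be the one containing $x^*$.

At every point of $\Omega$,

$$\nabla^2f(\xi,\xi)+\nabla^2f(\mathrm i\xi,\mathrm i\xi)=2\,\frac{\|g\|^2\|J_g\xi\|^2-|g^*J_g\xi|^2}{\|g\|^4}. \tag{19}$$

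The right side vanishes on the complex subspace

$$\Pi(x)=\{\xi:\ J_g(x)\xi\in\mathbb C\,g(x)\},$$

whose dimension is at least $n-m+1$. Choose $t_j\to\infty$ and a convergent sequence of unitary $(n-m+1)$-frames in $\Pi(x(t_j))$. Let $\Pi$ be the complex span of the limit frame.

Every $\xi\in\Pi$ is a limit of vectors $\xi_j\in\Pi(x(t_j))$, and (19) gives

$$t_j\nabla^2f(x(t_j))(\xi_j,\xi_j)+t_j\nabla^2f(x(t_j))(\mathrm i\xi_j,\mathrm i\xi_j)=0 .$$

By Lemma 4.2 both terms have nonnegative lower limits, and the first has a positive lower limit unless $\xi\in T_{x^*}Z$. Hence $\Pi\subset T_{x^*}Z$, and Lemma 4.3 gives (ii). ∎

The treatment of limits with $g(x^*)\ne0$ is unchanged if $J_g^*J_g+\delta I_n$ is replaced by any real analytic metric on $\{g\ne0\}$. It therefore also covers steepest descent and dampings such as $\delta=\|g(x)\|^2$.

**COROLLARY 4.4.** *Under the assumptions of Theorem 4.1, let $C(x^0)$ be the connected component of $\{x:\|g(x)\|\le\|g(x^0)\|\}$ containing $x^0$. For $x^0$ outside a thin set, $x(t,x^0)$ converges to a solution of (1) whenever $C(x^0)$ is bounded. More generally, it does so whenever the $m$-th singular value of $J_g$ is at least some $s>0$ on $C(x^0)$ outside some ball.*

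PROOF. The trajectory stays in $C(x^0)$. Outside the ball,

$$-\frac{d\|g\|}{dt}\ge\frac{s^2}{s^2+\delta}\|g\| .$$

By (18), the part of the trajectory outside the ball has finite length. This excludes (iii).

If $b=g(x^*)\neq0$, the connected component of $E_b$ through $x^*$ lies in $C(x^0)$, and $J_g$ has rank less than $m$ on it. It is therefore a compact connected analytic subset of $\mathbb C^n$, that is, a point. This excludes (ii). ∎

**COROLLARY 4.5.** *Let $g:\mathbb C^n\to\mathbb C^n$ be holomorphic and proper, and let $\delta>0$. The initial points from which (2) does not converge to a solution form a closed set of Hausdorff dimension at most $2n-1$. If (1) has at least two distinct solutions, the dimension is exactly $2n-1$.*

PROOF. The upper bound follows from Corollary 4.4. The set $V_g$ is compact and analytic, hence finite. Each solution is a strict local minimizer of $\|g\|^2$, and it is an isolated critical point by the Łojasiewicz inequality. Its domain of attraction is therefore open.

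If there are two or more such domains, the exceptional set disconnects $\mathbb R^{2n}$. A closed set of Hausdorff dimension less than $2n-1$ cannot do so. ∎

**COROLLARY 4.6.** *Let $g_1,\dots,g_m$, $m\le n$, be complex polynomials of degrees $d_i\ge1$, and let $\hat g$ be the system of their leading forms. Suppose that $J_{\hat g}$ has rank $m$ at every nonzero solution of $\hat g=0$. Then, for all lower-order terms and all $\delta>0$, the method (2) converges to a solution from every point outside a thin set.*

PROOF. If $\|x\|\to\infty$ while $g(x)$ stays bounded, then $x/\|x\|$ approaches the zeros of $\hat g$ on the unit sphere. Also

$$J_g(x)=\operatorname{diag}(\|x\|^{d_i-1})\,\big(J_{\hat g}(x/\|x\|)+o(1)\big).$$

So Corollary 4.4 applies. ∎

## 5. Comparison with the Newton-Raphson method

Let $g:\mathbb C^n\to\mathbb C^n$ be holomorphic and proper. The continuous Newton-Raphson method is (2) with $\delta=0$. It is defined off $S_2=\{\det J_g=0\}$ and has the first integral

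$$g(x(t,x^0))=e^{-t}g(x^0). \tag{20}$$

It can fail only if $g(x^0)$ is a positive multiple of a point of $g(S_2)$. Since $S_2$ has real dimension at most $2n-2$, these initial points form a thin set (compare [7]).

Corollary 4.5 shows that damping removes the singularities of this vector field and keeps the same bound on the exceptional set. Because no system is excluded, compactness gives a worst-case statement for the discrete iteration

$$x^{j+1}=x^j+\eta\,\Phi(x^j). \tag{21}$$

**THEOREM 5.1.** *Let $\mathcal F$ be a compact set of square complex polynomial systems of fixed positive degrees, whose leading forms have no common nonzero root. Let $B\subset\mathbb C^n$ be a ball and let $\varepsilon>0$. There are $T,\eta_0>0$ such that, for every $g\in\mathcal F$, $0<\delta\le1$ and $0<\eta\le\eta_0$, the iteration (21) reaches $\|g(x^j)\|<\varepsilon$ for some $j\le T/\eta$, from all $x^0\in B$ outside a set of measure less than $\varepsilon$.*

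PROOF. Fix $(g,\delta)\in\mathcal F\times[0,1]$. The mapping $g$ is proper. By Corollary 4.5, or by (20) if $\delta=0$, almost every trajectory exists for all $t\ge0$ and has $\|g\|$ decreasing to zero. So there are $T'>0$ and a compact set $B'\subset B$, with $B\setminus B'$ of measure less than $\varepsilon$, such that $\|g(x(T',x^0))\|<\varepsilon$ on $B'$.

The field $\Phi$ is smooth in $(g,\delta,x)$ near the compact set swept out by these trajectories up to time $T'$. By uniform convergence of Euler's method, $\|g(x^j)\|<\varepsilon$ holds on $B'$ for $j=\lfloor T'/\eta\rfloor$, for all small $\eta$ and all parameters in a neighbourhood of $(g,\delta)$. Finitely many such neighbourhoods cover $\mathcal F\times[0,1]$. ∎

The constants are not effective, and we do not prove almost-everywhere convergence of (21) for a fixed step length.

For real systems the comparison can go against damping. Consider

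$$g(x)=(1+x_1^3+x_1x_2^2,\ \ x_2). \tag{22}$$

This is a homeomorphism of $\mathbb R^2$, and $\det J_g=3x_1^2+x_2^2$ vanishes only at the origin. By (20), the Newton-Raphson method reaches the solution $(-1,0)$ from every point off the half-line $\{x_2=0,\ x_1\ge0\}$. The system (2) has the expansion

$$\dot x_1=-(3x_1^2+x_2^2)/\delta+O(\|x\|^5),\qquad \dot x_2=-x_2/(1+\delta)+O(\|x\|^2).$$

For small $a>0$, the triangle $|x_2|\le x_1\le a$ is positively invariant, and all its points converge to the origin. Thus for every $\delta>0$ the real Levenberg-Marquardt method fails on an open set.

On $\mathbb C^2$ the mapping (22) is proper, so the failure disappears for almost every complex initial point. The first nonconstant Taylor term of $\|g\|^2$ at the origin is $|x_2|^2$. This saddle is therefore neither strict nor weakly strict in the sense of [1].

Finally, neither (ii) nor (iii) can be deleted from Theorem 4.1. The complex system

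$$g(x)=(x_1-x_1^2,\ \ 1+x_1^3x_2)$$

has the solution $(1,-1)$, and $E_{(0,1)}$ contains the complex line $x_1=0$. Near the origin,

$$\dot x_1=-x_1/(1+\delta)+O(|x_1|^2),\qquad \dot x_2=O(|x_1|^3),$$

so a whole neighbourhood of the origin is attracted to this line. The system

$$g(x)=(x_1x_2-1,\ \ x_1(x_1x_2-1)+x_2)$$

has finite fibres and no solution. By Theorem 4.1, almost all of its trajectories diverge.
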